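\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Transformers with Attention Span $k$ are Universal Predictors\\ at Rate $\pi^2/(8k)$ per Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact limit that a finite attention span places on universal prediction. On individual sequences, a model that sees its last $k$ tokens must lose, in the worst case, $(\pi^2/8-o(1))\,d/k$ nats per token to a finite-state Markov predictor with $d$ parameters. Transformers attain this rate against every such predictor with positive probabilities, without knowing its order or its state function. The constant is $\pi^2/4$ times the one for random data. We further show that the optimal predictor is essentially unique: on typical data, it must weight its context by an explicit Bessel-function profile.
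\end{abstract}

\section{Introduction}\label{sec:intro}

Since \citet{Shannon1951}, a model of language has been judged by how well it predicts the next symbol. Universal prediction asks how well this can be done when the right model is unknown, and the question comes in two forms \citep{MerhavF1998}. In the \emph{probabilistic} form, the data come from an unknown member of a class of sources. In the \emph{individual-sequence} form of \citet{FederMG1992}, the data are arbitrary and one competes with the best member of the class. A central finding of the theory is that the two forms have the same price to first order. For a finite-state class with $d$ parameters, it is $\frac d2\log n$ over $n$ symbols \citep{Rissanen1984,Shtarkov1987,WeinbergerMF1994}.

\citet{BasuCV2023} asked whether the Transformer architecture \citep{Vaswani2017} has this universal prediction property. They model a Transformer as a state function followed by a counting estimator, and derive an excess loss $\mathcal O(|\St|/n)$ for $n$ samples of Markov data with state set $\St$. They point out that the right state function is not known in advance, and they study the roles of attention span, attention weights and positional encodings. Their analysis is probabilistic, as is later work on how Transformers estimate a source within their context \citep{Rajaraman2024,ZhouTD2024,FederU2026}.

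Once trained, a Transformer can adapt to a sequence only through the last $k$ tokens that its attention reaches. This leads us to ask how universal such a model can be on individual sequences, and what its attention should look like. For memoryless random data, the best excess loss from $k$ tokens is asymptotically $d/(2k)$ \citep{BraessS2004}. For individual sequences, restarting the estimator of \citet{KrichevskyT1981} every $k$ tokens gives $d\log k/(2k)$ per token. We know of no earlier result that closes this gap. The closest work is that of \citet{SchneiderV2024} on bounded recall with linear losses, where the rate is $\Theta(k^{-1/2})$ and the learner must use the order of its window. \citet{Mohri2026} study the regret of next-token predictors in decision problems. \citet{MeronF2004} limit the number of states of the predictor rather than its span.

Our main results are as follows. We show that the limit is $\frac{\pi^2}{8}\cdot\frac dk$. So with a finite span the two forms of universal prediction have different prices, and the ratio is $\pi^2/4$. One predictor attains the limit for all orders and state functions at once. No predictor does better outside a set of parameters of measure zero, which is the analogue of Rissanen's theorem. Finally, every optimal predictor behaves on typical data like one particular attention head, whose relative positional bias we give in closed form.

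The constant comes from an extremal problem for polynomials solved by \citet{LachanceSV1979}, which we treat with the lattice filters of \citet{Vaidyanathan1986}. The link between worst-case squared error and the maximum gain of a filter is familiar from $H^\infty$ filtering \citep{HassibiSK1996}. Our contribution is to show that this linear problem governs all nonlinear predictors of discrete tokens under log loss. The converse and the uniqueness theorem adapt ideas of \citet{Bahadur1964} and \citet{Hajek1972} to an adversary that is not in the model class.

\section{Definitions and Preliminaries}\label{sec:defn}

\subsection{Finite-State Markov Predictors (FSMPs)}

Let $\X$ be a vocabulary of size $m\ge2$, and write $x_i^j=(x_i,\ldots,x_j)$. Logarithms are natural. An FSMP of order $l\ge0$ is a pair $(g,f)$. The state function $g$ maps $\X^l$ onto a set $\St$, and $f(\cdot|s)$ is a distribution on $\X$ for each $s\in\St$. At time $t$ the context is $u_t=x_{t-l}^{t-1}$, the state is $s_t=g(u_t)$, and the prediction for $x_t$ is $f(\cdot|s_t)$.

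The FSMP is \emph{positive} if all $f(y|s)>0$. For fixed $g$, the positive $f$ form an open set $\Theta_g\subset\R^d$, where
\[
d=|\St|(m-1).
\]
Each $f\in\Theta_g$ defines a stationary Markov source $P_f$. We write $\nu_f(u)$ and $\nu_f(s)$ for the probabilities of a context and of a state under $P_f$.

\subsection{Transformers}

A Transformer decoder is an embedding layer, a stack of attention layers, and an output projection followed by a softmax.

\paragraph{Attention layer} A head at position $i$ averages the value vectors at the positions $i'\le i$ in its window. The weight of $i'$ is proportional to $\exp(\langle Q_i,K_{i'}\rangle+b_{i-i'})$, where $Q_i$ is a query, $K_{i'}$ is a key, and $b_0,b_1,\ldots$ is a relative positional bias \citep{Raffel2020}. The heads are followed by a position-wise feedforward network.

\paragraph{Attention span} The span is the number of tokens on which a prediction can depend. For one layer it is the length of the window. For $L$ layers with windows of length $k_0$, it is $L(k_0-1)+1$.

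\section{Performance Limits of Transformers with Finite Span}\label{sec:limits}

We first identify Transformers with a class of predictors, and then find the limits of that class.

\subsection{Transformers as span-$k$ predictors}\label{subsec:span}

A \emph{span-$k$ predictor} $q$ assigns at each time $t$ a positive distribution $q_t(\cdot|x_{t-k}^{t-1})$ on $\X$. It is \emph{stationary} if $q_t$ does not depend on $t$. Every Transformer of span $k$ is a span-$k$ predictor, whatever its depth, width, positional encodings and training data.

Conversely, every stationary span-$k$ predictor is computed by a Transformer with one layer and one head. Take one-hot values, zero queries and $b_j=-j\log2$. The output of the head then determines the window. A sufficiently wide feedforward network maps these finitely many outputs to any prescribed logits. Hence all the results below are statements about Transformers of span $k$.

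\subsection{Theoretical Limits}

\paragraph{Data} The data are an arbitrary sequence $x=(x_t)_{t\in\mathbb Z}$ over $\X$. The tokens with $t\le0$ serve as a prompt.

\paragraph{Loss criterion} The regret of $q$ against an FSMP is its worst-case excess log loss per token,
\begin{equation}\label{eq:regret}
\rho(q;g,f)=\limsup_{n\to\infty}\ \max_x\ \frac1n\sum_{t=1}^n\log\frac{f(x_t|s_t)}{q_t(x_t|x_{t-k}^{t-1})}.
\end{equation}
It is continuous in $f\in\Theta_g$.

\paragraph{Attention estimator} For $h\ge1$ and $1\le j\le h$, define the weights
\begin{equation}\label{eq:weights}
a_j=\sum_{i\ge1}(-1)^{i-1}\binom{j-1}{i-1}\binom{h+1-j}{i}\tan^{2i}\!\Big(\frac{\pi}{2h+2}\Big).
\end{equation}
By Lem.~\ref{lem:profile}, they are positive and sum to one, and $ha_j-w(j/h)\to0$ uniformly in $j$. Here
\begin{equation}\label{eq:w}
w(v)=\frac\pi2\sqrt{\frac{1-v}{v}}\;J_1\big(\pi\sqrt{v(1-v)}\big),\qquad 0<v\le1,
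\end{equation}
and $J_1$ is the Bessel function of the first kind. Given $g$, form the weighted counts
\[
N_t(s,y)=\sum_{j=1}^ha_j\one\{s_{t-j}=s,\ x_{t-j}=y\},\qquad N_t(s)=\sum_yN_t(s,y),
\]
and predict with $p_t(\cdot|s_t)$, where
\begin{equation}\label{eq:estimator}
p_t(y|s)=\frac{N_t(s,y)+h^{-2}}{N_t(s)+mh^{-2}}.
\end{equation}
Apart from the smoothing, this is an induction head \citep{Olsson2022}. It attends to the earlier occurrences of the current state, with bias $\log a_j$ at lag $j$, and averages the tokens that followed them.

Our first theorem gives the achievable regret. Its predictors use \eqref{eq:estimator} with $h=(1-o(1))k$, mixed with a fallback of very small prior weight that takes over on atypical stretches. All proofs are given in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:upper}
\textup{(a)} For every state function $g$ there are stationary span-$k$ predictors $q^k$ such that, for every compact $\mathcal K\subset\Theta_g$,
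\[
\limsup_{k\to\infty}\ k\sup_{f\in\mathcal K}\rho(q^k;g,f)\le\frac{\pi^2d}{8}.
\]
\textup{(b)} There is a single sequence of stationary span-$k$ predictors $q^k$ such that, for every positive FSMP $(g,f)$ of any order,
\[
\limsup_{k\to\infty}\ k\,\rho(q^k;g,f)\le\frac{\pi^2}{8}\,|\St|(m-1).
\]
\end{theorem}

Next, both parts are optimal, even among predictors that know $g$ and may depend on the absolute position.

\begin{theorem}\label{thm:lower}
Let $g$ be a state function and let $q^k$ be any span-$k$ predictors.

\textup{(a)} For every nonempty open $\mathcal U\subset\Theta_g$,
\[
\liminf_{k\to\infty}\ k\sup_{f\in\mathcal U}\rho(q^k;g,f)\ge\frac{\pi^2d}{8}.
\]

\textup{(b)} For Lebesgue-almost every $f\in\Theta_g$, we have $\limsup_{k\to\infty}k\,\rho(q^k;g,f)\ge\pi^2d/8$.
\end{theorem}

Thus, for every compact $\mathcal K\subset\Theta_g$ with nonempty interior,
\[
\inf_{q\text{ of span }k}\ \sup_{f\in\mathcal K}\ \rho(q;g,f)=\Big(\frac{\pi^2}{8}+o(1)\Big)\frac dk .
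\]
Finally, the profile $w$ is forced on every predictor that reaches this limit.

\begin{theorem}\label{thm:unique}
Let $\mathcal U$ be an open ball with closure in $\Theta_g$. Let $q^k$ be stationary span-$k$ predictors with $\limsup_kk\sup_{f\in\mathcal U}\rho(q^k;g,f)\le\pi^2d/8$. Draw $f$ uniformly from $\mathcal U$, and then draw $x$ from $P_f$. Then, for every $y\in\X$,
\begin{equation}\label{eq:expansion}
q^k(y|x_{t-k}^{t-1})=f(y|s_t)+\frac{1}{k\,\nu_f(s_t)}\sum_{\substack{1\le j\le k\\ s_{t-j}=s_t}}w\Big(\frac jk\Big)\big(\one\{x_{t-j}=y\}-f(y|s_t)\big)+o_P(k^{-1/2}).
\end{equation}
In particular,
\begin{equation}\label{eq:price}
\liminf_{k\to\infty}\ k\,\E\,D\big(f(\cdot|s_t)\,\big\|\,q^k(\cdot|x_{t-k}^{t-1})\big)\ge\frac d2\int_0^1w(v)^2\,dv>\frac d2 .
\end{equation}
\end{theorem}

\subsection{Understanding the limits}

The constant is easiest to see for squared loss and a single state. Suppose that we predict a real sequence by $\sum_{j\le k}a_jx_{t-j}$, with any weights that sum to one. For every constant $c$, the error is the result of applying the filter $A(z)=1-\sum_ja_jz^j$ to $x-c$. Random data spread their energy over all frequencies. They measure the \emph{mean} of $|A|^2$ on the unit circle, whose least value is $1+1/k$, attained by equal weights. An individual sequence can put its energy at the worst frequency. It measures the \emph{maximum} of $|A|^2$, whose least value is $1+(\pi^2/4+o(1))/k$, attained by \eqref{eq:weights}.

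Equal weights are not universal at all. Apply the counting estimator to the last $k$ tokens, with any fixed additive smoothing, on the periodic sequence $0^k1^k0^k1^k\cdots$. Along each run, the probability of the correct token rises linearly from about $0$ to about $1$. The loss per token tends to $\int_0^1\log(1/v)\,dv=1$, while a fair coin loses $\log2$. So plain counting has regret at least $1-\log2-o(1)$, however long its span.

The optimal profile prefers recent tokens and vanishes at the end of the window:
\begin{center}
\begin{tabular}{lccccc}
\toprule
lag $j/k$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $1$\\
\midrule
$w(j/k)$ & $2.47$ & $1.45$ & $0.89$ & $0.48$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
A recency bias is usually motivated by drift in the data. Here the competitor never changes, and the bias arises from universality alone. Its shape differs from the exponential decay of \citet{Press2022}. By \eqref{eq:price}, no stationary predictor is optimal in both forms of the problem: numerically $\int w^2\approx1.41$, so optimality on individual sequences raises the excess loss on random data by at least that factor.

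The restriction to compact sets in Thm.~\ref{thm:upper}(a) cannot be removed in general. Over all first-order chains on three or more symbols, the worst-case excess loss has order $(\log k)/k$ even for random data \citep{HanJW2023}. For a single state, we do not know whether the constant $\pi^2/8$ holds uniformly up to the boundary of the simplex.

\section{Conclusion}

We have shown that Transformers of span $k$ are universal predictors of individual sequences, with optimal regret $\pi^2/(8k)$ per parameter and per token. We have also shown that this optimum determines how a model weights its context.

These results concern what the architecture can compute. The general realization in Sec.~\ref{subsec:span} uses a very wide feedforward network, and Thm.~\ref{thm:unique} describes input-output behavior rather than internal weights. It remains open how small an optimal Transformer can be, and whether adversarial training finds the profile $w$.

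\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The attention profile}

Put $\varphi=\pi/(2h+2)$ and $M_h=(\cos\varphi)^{-(h+1)}$. Then
\begin{equation}\label{eq:M}
\log M_h\ge\frac{\pi^2}{8(h+1)},\qquad h\,(M_h^2-1)\to\frac{\pi^2}{4}.
\end{equation}
Let $\mathcal A_h$ be the set of real polynomials $A$ of degree at most $h$ with $A(0)=1$ and $A(1)=0$. Write $\|A\|_\infty=\max_{|z|=1}|A(z)|$. The minimum in part (i) below is due to \citet{LachanceSV1979}. We include a proof because we need the coefficients.

\begin{lemma}\label{lem:profile}
Let $a_j$ be as in \eqref{eq:weights}, with $a_{h+1}=0$, and let $A_h(z)=1-\sum_ja_jz^j$.
\begin{enumerate}
\item[(i)] $A_h\in\mathcal A_h$, and $\|A_h\|_\infty=\min_{A\in\mathcal A_h}\|A\|_\infty=M_h$.
\item[(ii)] $a_1,\ldots,a_h>0$. The terms, first differences and second differences of $(a_1,\ldots,a_{h+1})$ are uniformly $O(h^{-1})$, $O(h^{-2})$ and $O(h^{-3})$, respectively.
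\item[(iii)] $\max_{j\le h}|ha_j-w(j/h)|\to0$ as $h\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $R_\psi$ be the rotation of $\R^2$ by $\psi$, and let $S(z)=\operatorname{diag}(1,z)$. The matrix $R_\varphi(S(z)R_\varphi)^h$ is unitary for $|z|=1$, and it equals $R_{\pi/2}$ at $z=1$. Expand its $(1,1)$ entry as a sum over strings in $\{1,2\}^h$. A string with $j$ twos in $i$ runs contributes $(\cos\varphi)^{h+1}(-\tan^2\varphi)^iz^j$. For $j\ge1$ there are $\binom{j-1}{i-1}\binom{h+1-j}{i}$ such strings. So the entry is $A_h(z)/M_h$, which gives $A_h(1)=0$ and $\|A_h\|_\infty\le M_h$.

Conversely, let $A\in\mathcal A_h$ and $P=A/\|A\|_\infty$. By the Fej\'er--Riesz theorem there is a real polynomial $Q$ of degree at most $h$ with $|P|^2+|Q|^2=1$ on the circle. Write $(P,Q)^{\mathsf T}=\sum_jv_jz^j$. Then $v_0\ne0$, and the coefficient of $z^h$ in $|P|^2+|Q|^2$ is $v_0\cdot v_h=0$. Some rotation therefore takes $v_0$ to the first axis and $v_h$ to the second. This gives $(P,Q)^{\mathsf T}=R_\psi S(z)(P',Q')^{\mathsf T}$, where $(P',Q')$ has degree at most $h-1$, has unit norm on the circle, and satisfies $P'(0)\neq0$. By induction,
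\[
(P,Q)^{\mathsf T}=\pm R_{\psi_h}S(z)\cdots S(z)R_{\psi_0}(1,0)^{\mathsf T},\qquad|\psi_i|\le\pi/2 .
\]
Setting $z=1$ gives $\cos\sum_i\psi_i=0$, so $\sum_i|\psi_i|\ge\pi/2$. Setting $z=0$ gives $1/\|A\|_\infty=\prod_i\cos\psi_i$. This product is at most $(\cos\varphi)^{h+1}$, because $\log\cos$ is concave and decreasing on $[0,\pi/2)$.

(ii) We have $(h+1)\tan\varphi\le2$. The ratio of the absolute values of consecutive nonzero terms in \eqref{eq:weights} is
\[
\frac{(j-i)(h+1-j-i)}{i(i+1)}\tan^2\varphi\le\frac12 .
\]
Hence the alternating sum is positive. Formula \eqref{eq:weights} also holds at $j=h+1$. By Pascal's rule, a difference of order $n\le2$ in $j$ of its $i$th term is a signed sum of at most $2^n$ products. Each product is bounded by
\[
\frac{(h+1)^{2i-1-n}\tan^{2i}\varphi}{(i-1-n_1)!\,(i-n_2)!}\le\frac{4^i\,(h+1)^{-1-n}}{(i-1-n_1)!\,(i-n_2)!},\qquad n_1+n_2=n,
\]
where products with a negative index are zero. These bounds are summable in $i$.

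(iii) For fixed $i$, and uniformly in $v=j/h$, the $i$th term multiplied by $h$ differs by $o(1)$ from
\[
(-1)^{i-1}\frac{(\pi/2)^{2i}\,v^{i-1}(1-v)^i}{(i-1)!\,i!}.
\]
These limits sum to $w(v)$, by the power series of $J_1$. The bound in (ii) with $n=0$ controls the tails.
\end{proof}

\subsection{Achievability}

Fix an FSMP $(g,f)$ of order $l$ with all $f(y|s)\ge\delta$, and write $\nu=\nu_f$ and $\lambda=\log k$. In this subsection $k$ is large. The constants $C$, the implied constants and the threshold on $k$ depend only on $m$, $l$ and $\delta$. Define
\[
\xi_t(u,y)=\one\{u_t=u\}\big(\one\{x_t=y\}-f(y|g(u))\big).
\]
Call an interval of times \emph{$T$-regular} if each of its subintervals $J$ with $|J|\le k$ satisfies
\[
\Big|\sum_{t\in J}\xi_t(u,y)\Big|\le\sqrt{T|J|}\qquad\text{for all }u,y.
\]

\begin{lemma}\label{lem:regular}
Let $k/2\le h\le k$ and $T\ge1$. Let $I$ be a finite interval, and let $I^-$ be the $h$ times just before it. If $I^-\cup I$ is $\lambda^8$-regular and $I^-$ is $T$-regular, then
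\[
\sum_{t\in I}\log\frac{f(x_t|s_t)}{p_t(x_t|s_t)}\le\Big(\frac d2(M_h^2-1)+k^{-8/7}\Big)|I|+CT .
\]
Moreover, $|p_t(y|s)-f(y|s)|\le C\lambda^4k^{-1/2}$ for all $t\in I$ and all $s,y$.
\end{lemma}

\begin{proof}
Put $\xi_t(s,y)=\sum_{u:g(u)=s}\xi_t(u,y)$ and $\zeta_t(s)=\one\{s_t=s\}-\nu(s)$. Let $\mathsf P$ be the transition matrix of the contexts under $P_f$. All entries of $\mathsf P^l$ are at least $\delta^l$. So for each $s$ the equation $\psi-\mathsf P\psi=\one\{g(\cdot)=s\}-\nu(s)$ has a solution with $|\psi|\le C$. Then
\[
\zeta_t(s)=\big[\psi(u_t)-\psi(u_{t+1})\big]+\big[\psi(u_{t+1})-\mathsf P\psi(u_t)\big].
\]
The first bracket telescopes, and the second is a fixed linear combination of the $\xi_t(u,y)$. Thus, if $v$ is any of the sequences $\xi(s,y)$ or $\zeta(s)$,
\begin{equation}\label{eq:sums}
\Big|\sum_{t\in J}v_t\Big|\le C\lambda^4\sqrt{|J|}\qquad\text{for intervals }J\subset I^-\cup I\text{ with }|J|\le k .
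\end{equation}
Write $\bar v_t=\sum_ja_jv_{t-j}$ and $\epsilon=\lambda^4k^{-1/2}$. By Lem.~\ref{lem:profile}(ii), the weights, extended by zero, have total variation at most $C/k$. Summation by parts gives
\begin{equation}\label{eq:slow}
|\bar v_t|\le C\epsilon,\qquad|\bar v_{t+1}-\bar v_t|\le C/k\qquad(t\in I).
\end{equation}

\paragraph{Expansion} We drop the arguments $(s,y)$ and put $\kappa=\nu(s)f(y|s)\ge\delta^{l+1}$. Since $N_t(s)=\nu+\bar\zeta_t$ and $N_t(s,y)=fN_t(s)+\bar\xi_t$, we have
\begin{equation}\label{eq:ratio}
\frac{p_t}{f}=1+e_t+O(k^{-2}),\qquad e_t=\frac{\bar\xi_t}{f\,(\nu+\bar\zeta_t)}.
\end{equation}
This proves the last claim of the lemma. Next, $\sum_yfe_t=0$ for each $s$, and
\[
\one\{s_t=s,\,x_t=y\}=\xi_t+f\one\{s_t=s\}=\kappa+\xi_t+f\zeta_t .
\]
Expand $-\log(1+e_t)$ to second order. Use the first form of the indicator in the linear term, and the second form in the quadratic term. This gives
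\begin{equation}\label{eq:taylor}
\log\frac{f(x_t|s_t)}{p_t(x_t|s_t)}=\sum_{s,y}\frac{(\xi_t-\bar\xi_t)^2-\xi_t^2}{2\kappa}+\sum_{s,y}\Big[\frac{\xi_t\bar\xi_t\bar\zeta_t}{\kappa\nu}+\frac{(\xi_t+f\zeta_t)\bar\xi_t^{\,2}}{2\kappa^2}\Big]+O(\epsilon^3).
\end{equation}

\paragraph{Cubic terms} The second sum consists of terms $v_tH_t$, where $v$ satisfies \eqref{eq:sums}. By \eqref{eq:slow}, $|H_t|\le C\epsilon^2$ and $|H_{t+1}-H_t|\le C\epsilon/k$. Cut $I$ into pieces of length $n_0=\lceil k^{1/3}\rceil$, the last possibly shorter, and compare $H_t$ with its first value on each piece. One piece contributes at most
\[
C\epsilon^2\lambda^4\sqrt{n_0}+C\epsilon n_0^2/k\le C\lambda^{12}k^{-5/6}.
\]
Together with the remainder in \eqref{eq:taylor}, these terms sum over $I$ to at most $C\lambda^{12}k^{-7/6}|I|+C$.

\paragraph{Quadratic terms} Fix $(s,y)$. Let $\xi'$ equal $\xi$ on $I^-\cup I$ and zero elsewhere. By Parseval's identity and Lem.~\ref{lem:profile}(i),
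\[
\sum_t(\xi'_t-\bar\xi'_t)^2\le M_h^2\sum_t(\xi'_t)^2 .
\]
On $I$ we have $\bar\xi'_t=\bar\xi_t$. On $I^-$ we use $(\xi_t-\bar\xi'_t)^2\ge\xi_t^2-2\xi_t\bar\xi'_t$. Hence
\begin{equation}\label{eq:energy}
\sum_{t\in I}\big[(\xi_t-\bar\xi_t)^2-\xi_t^2\big]\le(M_h^2-1)\sum_{t\in I^-\cup I}\xi_t^2+\sum_{t\ne t'\in I^-}a_{|t-t'|}\,\xi_t\xi_{t'}.
\end{equation}
To bound the last sum, set $a_0=a_1$ and $a_j=0$ for $j>h$, and add the diagonal terms, which are nonnegative. For $j\ge0$,
\[
a_j=\sum_{n=1}^{h+1}c_n\,(n-j)_+,\qquad c_n=a_{n+1}-2a_n+a_{n-1},
\]
and $\sum_n|c_n|\le C/h^2$ by Lem.~\ref{lem:profile}(ii). Since $I^-$ is $T$-regular,
\[
0\le\sum_{t,t'\in I^-}(n-|t-t'|)_+\,\xi_t\xi_{t'}=\sum_{\text{intervals }J,\ |J|=n}\Big(\sum_{t\in J\cap I^-}\xi_t\Big)^2\le CTh^2 .
\]
So the last sum in \eqref{eq:energy} is at most $CT$.

Finally, $\xi_t^2=\kappa(1-f)+(1-2f)\xi_t+f(1-f)\zeta_t$, and $\sum_{s,y}(1-f)=d$. Applying \eqref{eq:sums} on pieces of length $k$ gives
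\[
\sum_{t\in I^-\cup I}\ \sum_{s,y}\frac{\xi_t^2}{\kappa}\le(d+C\epsilon)(|I|+h).
\]
Divide \eqref{eq:energy} by $2\kappa$, sum over $(s,y)$, and add the cubic terms. As $M_h^2-1\le C/k$ and $7/6>8/7$, the lemma follows.
\end{proof}

Irregular stretches are handled by a fallback. Giving a small prior weight to a larger family in order to cope with atypical sequences goes back to \citet{TakeuchiB1998}. Averaging over restart times is used by \citet{SchneiderV2024}.

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Cut time into blocks of length $B=\lceil k/\lambda\rceil$. Let $h=k-B-l$ and $\eta=e^{-\lambda^2}$.

\paragraph{The predictor} An \emph{expert} for a block consists of a subinterval $J$ and two conditional distributions of a token given a context in $\X^l$, with entries that are positive multiples of $1/k$. The expert predicts with the first distribution on $J$ and with the second elsewhere. There are at most $k^C$ experts.

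At the start of each block, give prior weight $1-\eta$ to the estimator \eqref{eq:estimator}, and spread weight $\eta$ evenly over the experts. Within the block, predict with the Bayes mixture. The estimator itself is never restarted. This predictor has span at most $B+h+l=k$, and it does not depend on $f$ or $\delta$.

\paragraph{One block} For a block, let $\Delta$ be the maximum of $(\sum_{t\in J}\xi_t(u,y))^2/|J|$ over its subintervals $J$ and over $u,y$. Take a maximizer, and put
\[
\beta=\frac1{2|J|}\sum_{t\in J}\xi_t(u,y)\in\big[-\tfrac12,\tfrac12\big].
\]
Multiplying $f(x_t|s_t)$ by $1+\beta\xi_t(u,y)$ gives another conditional distribution of order $l$, with entries at least $\delta/2$. We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, so this distribution gains at least $\Delta/4$ over $f$ on $J$. Use it on $J$, use $f$ elsewhere, and round the entries to multiples of $1/k$. The rounding costs at most $C$ over the block. The regret of the mixture on the block is therefore at most each of
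\begin{equation}\label{eq:two}
2\lambda^2-\frac\Delta4\qquad\text{and}\qquad2\eta+\sum_{t\in\text{block}}\log\frac{f(x_t|s_t)}{p_t(x_t|s_t)}.
\end{equation}

\paragraph{Summing over blocks} Fix a sequence $x$, and let $K=\lceil k/B\rceil\le\lambda+1$. Call a block \emph{quiet} if $\Delta\le\lambda^4$, and \emph{loud} if $\Delta>\lambda^6$. For the analysis only, divide the complete blocks in $[1,n]$ into alternating phases, beginning with a fallback phase.
\begin{itemize}
\item A \emph{fallback phase} ends as soon as it contains $K$ consecutive quiet blocks.
\item The \emph{attention phase} that follows ends just before the next loud block. It may be empty.
\end{itemize}

In a fallback phase we use the first bound in \eqref{eq:two}. If $n'$ of its blocks are not quiet, the phase has at most $(K+1)n'+K$ blocks. Each block that is not quiet has $\Delta/8\ge2\lambda^2(K+1)$. So the regret of the phase is at most $2\lambda^2K-\frac18\sum\Delta$, where the sum is over the blocks that are not quiet. Every fallback phase except the first begins with a loud block, and so has regret at most $2\lambda^2K-\lambda^6/8$.

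In an attention phase $I$ we use the second bound. An interval of length at most $k$ meets at most $K+1$ blocks, and $I^-$ lies within $K$ quiet blocks. By the Cauchy--Schwarz inequality, $I^-$ is $(K+1)\lambda^4$-regular and $I^-\cup I$ is $(K+1)\lambda^6$-regular. By Lem.~\ref{lem:regular}, the regret of the phase is at most $\bar\rho\,|I|+C\lambda^5$, where
\[
\bar\rho=\frac d2(M_h^2-1)+k^{-8/7}+2\eta=\Big(\frac{\pi^2d}{8}+o(1)\Big)\frac1k .
\]
Except for the first pair of phases, the preceding fallback phase pays for the term $C\lambda^5$. The first pair and the incomplete blocks at the two ends cost an amount bounded independently of $n$ and $x$. Hence the regret \eqref{eq:regret} is at most $\bar\rho$.

Now average the predictions over the $B$ translates of the block grid. The result is stationary, and it obeys the same bound because $-\log$ is convex. This proves (a).

\paragraph{Unknown state function} Fix $L$ and take $l=L$. At time $t$, first compute the estimates $p_t(\cdot|u)$, $u\in\X^L$, for the identity state function. Join two contexts if their estimates differ by at most $k^{-1/4}$ in every entry. Let $\hat g_t$ map each context to its connected component. In the mixture, use the estimator \eqref{eq:estimator} with state function $\hat g_t$.

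Let $\mathcal F_L$ be the set of FSMPs of order at most $L$ with entries at least $1/L$, in which any two distinct distributions $f(\cdot|s)$ differ by at least $1/L$ in some entry. View such an FSMP as having order $L$, and merge states with equal distributions. This leaves its predictions unchanged and does not increase $d$. Apply the last claim of Lem.~\ref{lem:regular} with the identity state function. It shows that, for large $k$, $\hat g_t$ and $g$ induce the same partition at every time in an attention phase. The analysis above therefore applies unchanged.

So there are $k_1<k_2<\cdots$ such that the $L$th predictor satisfies $k\rho\le\pi^2d/8+1/L$ on all of $\mathcal F_L$ when $k\ge k_L$. Use the $L$th predictor for $k_L\le k<k_{L+1}$. Every positive FSMP lies in $\mathcal F_L$ for all large $L$, which proves (b).
\end{proof}

\subsection{Optimality}

We first construct a hard Gaussian sequence, and then embed it in a sequence of tokens. Below, $\one$ also denotes the all-ones vector. Part (ii) of the next lemma is needed only for Thm.~\ref{thm:unique}.

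\begin{lemma}\label{lem:gauss}
For each $r\ge1$ there are a stationary centered Gaussian sequence $(V_i)$ of variance one and an independent $\mu\sim\mathcal N(0,\sigma^2)$ with the following properties. Put $G_i=\mu+V_i$.
\begin{enumerate}
\item[(i)] The conditional variance $e$ of $G_r$ given $G_0^{r-1}$ satisfies $\frac12\log e\ge\log M_r-r^{-2}$.
\item[(ii)] The covariance matrix $\Sigma$ of $G_0^r$ is nonsingular. With $\Sigma_0=\mathrm{Id}+\sigma^2\one\one^{\mathsf T}$, we have $D(\mathcal N(0,\Sigma_0)\|\mathcal N(0,\Sigma))\le3/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a probability measure $\Lambda$ on the unit circle, $\int|A|^2d\Lambda$ is convex in $A$, and it is linear and weakly continuous in $\Lambda$. By the minimax theorem and Lem.~\ref{lem:profile}(i), there is a $\Lambda_0$ with $\int|A|^2d\Lambda_0\ge M_r^2$ for all $A\in\mathcal A_r$. We may take $\Lambda_0$ symmetric under conjugation. Let $V$ have spectral measure $\Lambda=(1-\varepsilon)\Lambda_0+\varepsilon\,\mathrm{Unif}$.

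The quadratic form $\int|A|^2d\Lambda$ is positive definite. Let $A^*$ be its minimizer on $\mathcal A_r$, and let $e^*$ be the minimum. Write $\|\cdot\|_2$ for the Euclidean norm of the coefficients. Comparing with $A_r$ gives
\[
(1-\varepsilon)M_r^2+\varepsilon\|A^*\|_2^2\le e^*\le M_r^2 .
\]
Hence $\|A^*\|_2^2\le M_r^2$ and $e^*\ge(1-\varepsilon)M_r^2$. The conditional variance is
\[
e=\min\Big\{\int|A|^2d\Lambda+\sigma^2A(1)^2:\ A\text{ real},\ \deg A\le r,\ A(0)=1\Big\}.
\]
As $\sigma\to\infty$, the minimizers $A^\sigma$ stay bounded and $A^\sigma(1)\to0$. So $A^\sigma\to A^*$ and $e\to e^*$. For small $\varepsilon$ and then large $\sigma$, we obtain (i), and also $(r+1)\|A^\sigma\|_2^2/e\le r+2$.

The formula of \citet{GohbergS1972} for the inverse of a positive definite Toeplitz matrix states that $e\,\Sigma^{-1}=T_1T_1^{\mathsf T}-T_2T_2^{\mathsf T}$. Here $T_1$ and $T_2$ are lower triangular Toeplitz matrices, and the first column of $T_1$ lists the coefficients of the prediction-error polynomial $A^\sigma$. Thus
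\[
\tr\Sigma^{-1}\le(r+1)\|A^\sigma\|_2^2/e\le r+2 .
\]
Both $\Sigma$ and $\Sigma_0$ dominate $\sigma^2\one\one^{\mathsf T}$, so $\sigma^2\one^{\mathsf T}\Sigma^{-1}\one\le1$ and $\sigma^2\one^{\mathsf T}\Sigma_0^{-1}\one\le1$. It follows that $\tr(\Sigma^{-1}\Sigma_0)\le r+3$. Since $\Sigma_0^{-1}\preceq\mathrm{Id}$ and $V_i$ has variance one, also $\tr(\Sigma_0^{-1}\Sigma)\le r+2$. Applying $\log z\le z-1$ to the eigenvalues gives $\log\det(\Sigma_0^{-1}\Sigma)\le1$. The divergence in (ii) equals
\[
\tfrac12\big[\tr(\Sigma^{-1}\Sigma_0)-(r+1)+\log\det(\Sigma_0^{-1}\Sigma)\big]\le\tfrac32 .\qedhere
\]
\end{proof}

\paragraph{Quantization} Fix $r$. From now on $\mu$ and $G_i$ take values in $\R^d$, and their coordinates are independent copies of those in Lem.~\ref{lem:gauss}. Let $\gamma$ be the standard Gaussian measure on $\R^d$. In each coordinate, the conditional mean of $G_r$ has second moment $\sigma^2+1-e$. Therefore
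\begin{equation}\label{eq:gaussvalue}
\E\big[\mu\cdot G_r-\tfrac12|\mu|^2\big]-\E\,D\big(\mathrm{Law}(G_r|G_0^{r-1})\,\|\,\gamma\big)=\frac{d\sigma^2}{2}-\frac d2(\sigma^2-\log e)=\frac d2\log e .
\end{equation}

Partition $\R^d$ into finitely many \emph{cells}: small cubes that tile a large centered cube, and the complement of the large cube. Let $c(z)$ be the cell of $z$, and let $\hat z(c)$ be the mean of $\gamma$ on $c$. Put $C_i=c(G_i)$ and $\tilde\mu=\hat z(c(\mu))$. Let $F$ be the density of $G_0^r$ with respect to $\gamma^{\otimes(r+1)}$, and let $\tilde F$ be its average over each product of cells. Let
\[
F_0(z_0^r)=\E\exp\sum_{i=0}^r\big(\mu\cdot z_i-\tfrac12|\mu|^2\big),
\]
and let $\tilde F_0$ be the same expression with $\tilde\mu$ in place of $\mu$. The function $F_0$ is the density of $d$ independent copies of $\mathcal N(0,\Sigma_0)$.

As the small cubes shrink and the large cube grows, $\tilde\mu\to\mu$ and $\hat z(C_r)\to G_r$ in $L^2$. Also $\tilde F\to F$ and $\tilde F_0\to F_0$ pointwise, and hence in $L^1$ by Scheff\'e's lemma. Fix a partition for which
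\begin{equation}\label{eq:quant}
\begin{gathered}
\E\big[\tilde\mu\cdot\hat z(C_r)-\tfrac12|\tilde\mu|^2\big]\ge\E\big[\mu\cdot G_r-\tfrac12|\mu|^2\big]-r^{-2},\\
\|\tilde F-F\|_1\le1/r,\qquad\|\tilde F_0-F_0\|_1\le1/r .
\end{gathered}
\end{equation}
All these choices depend only on $r$ and $d$.

\paragraph{The hard sequence} Fix $f_0\in\Theta_g$, and let $b=\lceil k/r\rceil$. Let $\mathcal I(f)$ be the Fisher information per token of $P_f$. It is positive definite and smooth in $f$. For $v\in\R^d$, put
\begin{equation}\label{eq:local}
f_v=f_0+b^{-1/2}\,\mathcal I(f_0)^{-1/2}\,v .
\end{equation}
For a block $X$ of $b$ tokens preceded by a context $u$, write $f(X|u)$ for its probability under $f$. Its normalized score is
\[
Z=b^{-1/2}\,\mathcal I(f_0)^{-1/2}\sum_{t\in\text{block}}\nabla_f\log f(x_t|s_t)\big|_{f=f_0}.
\]
We use two standard facts about positive finite Markov chains \citep{Billingsley1961}. They hold under $f_0(\cdot|u)$, for each $u$ and $v$, as $b\to\infty$.
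\begin{enumerate}
\item[(L1)] $\log\big(f_v(X|u)/f_0(X|u)\big)-\big(v\cdot Z-\frac12|v|^2\big)\to0$ in $L^1$.
\item[(L2)] $\E|Z|^2$ is bounded. The pair formed by $Z$ and the last $l$ tokens of $X$ converges in law to $\gamma\otimes\nu_{f_0}$.
\end{enumerate}
The first is Taylor's formula together with the ergodic theorem. The second is the martingale central limit theorem. The independence in (L2) follows from mixing, after dropping the last $\lceil b^{1/4}\rceil$ terms of $Z$.

Let $(U_i)_{i\in\mathbb Z}$ be i.i.d.\ contexts with law $\nu_{f_0}$, independent of $(\mu,G)$. Given all these variables, draw blocks $X_i$ independently. Block $X_i$ has law $f_0(\cdot|U_{i-1})$, conditioned on ending with $U_i$ and on having its score $Z_i$ in the cell $C_i$. Place $X_i$ at times $(i-1)b+1,\ldots,ib$. Call the resulting joint law $\Pi$. It is invariant under shifts by $b$. By (L2), the conditioning event for $X_i$ has probability
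\begin{equation}\label{eq:cond}
\nu_{f_0}(U_i)\,\gamma(C_i)\,(1+o(1)),
\end{equation}
uniformly over the finitely many values of $(U_{i-1},U_i,C_i)$.

\begin{lemma}\label{lem:adversary}
There are numbers $\varepsilon_r\to0$, depending only on $r$ and $d$, with the following property. For fixed $r$ and $f_0$, as $k\to\infty$, uniformly over span-$k$ predictors $q$ and over $i\ge1$,
\[
\frac kb\,\E_\Pi\sum_{t\in\textup{block }i}\log\frac{f_{\tilde\mu}(x_t|s_t)}{q_t(x_t|x_{t-k}^{t-1})}\ge\frac{\pi^2d}{8}-\varepsilon_r-o(1).
\]
\end{lemma}

\begin{proof}
Let $\mathcal H=(U_{i-r-1},X_{i-r},\ldots,X_{i-1})$. It determines $U_{i-1}$ and the cells $C_{i-r}^{i-1}$. Given these cells, $\mathcal H$ is independent of $(C_i,U_i)$. So, by \eqref{eq:cond},
\[
\Pi(X_i|\mathcal H)=f_0(X_i|U_{i-1})\,\frac{\Pi(C_i|C_{i-r}^{i-1})}{\gamma(C_i)}\,(1+o(1)).
\]
Since $rb\ge k$, the product of the $q_t$ over block $i$ is a conditional distribution for $X_i$ given $\mathcal H$. Its expected log loss is at least that of $\Pi(\cdot|\mathcal H)$. The expected regret on the block is therefore at least
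\[
\E_\Pi\log\frac{f_{\tilde\mu}(X_i|U_{i-1})}{f_0(X_i|U_{i-1})}-\E_\Pi\log\frac{\Pi(C_i|C_{i-r}^{i-1})}{\gamma(C_i)}-o(1).
\]
The variable $\tilde\mu$ takes finitely many values, and the probabilities \eqref{eq:cond} are bounded below. So (L1) and (L2) show that the first term tends to $\E[\tilde\mu\cdot\hat z(C_i)-\frac12|\tilde\mu|^2]$. By convexity and data processing, the second expectation is at most the expected divergence in \eqref{eq:gaussvalue}.

Now \eqref{eq:gaussvalue}, \eqref{eq:quant} and Lem.~\ref{lem:gauss}(i) bound the regret on the block from below by $d\log M_r-(d+1)r^{-2}-o(1)$. Multiply by $k/b\to r$ and use \eqref{eq:M}. This gives the lemma with
\[
\varepsilon_r=\frac{\pi^2d}{8(r+1)}+\frac{d+1}{r}.\qedhere
\]
\end{proof}

We also need a change of variables. Let $\mathcal U$ be an open ball with closure in $\Theta_g$, and fix $v$. As $k\to\infty$, the map $f_0\mapsto f_v$ in \eqref{eq:local} tends to the identity in $C^1$ on $\mathcal U$. So it is eventually injective, and its Jacobian tends to one uniformly. Hence:
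\begin{enumerate}
\item[(L3)] If $f_0$ is uniform on $\mathcal U$, then the law of $f_v$ tends in total variation to the uniform law on $\mathcal U$.
\end{enumerate}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Sum Lem.~\ref{lem:adversary} over the blocks, and bound the conditional expectation given $\tilde\mu$ by the maximum over $x$. Since $\tilde\mu$ takes finitely many values, this gives, for all $r$ and $f_0$,
\begin{equation}\label{eq:localbound}
\liminf_{k\to\infty}\ k\,\E\,\rho(q^k;g,f_{\tilde\mu})\ge\frac{\pi^2d}{8}-\varepsilon_r .
\end{equation}
If $f_0\in\mathcal U$, then all values of $f_{\tilde\mu}$ lie in $\mathcal U$ for large $k$. Letting $r\to\infty$ proves (a).

Suppose that (b) fails. Then there are $c<\pi^2d/8$, an integer $k_0$ and a set $E$ of positive measure such that $k\rho(q^k;g,f)\le c$ for all $f\in E$ and $k\ge k_0$. We may assume that $E$ lies in a ball $\mathcal U$ as in (L3). Choose $r$ with $\pi^2d/8-\varepsilon_r>c$.

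Approximating $\one_E$ by continuous functions and using (L3), we find that $\one_E(f_v)\to\one_E(f_0)$ in $L^1(\mathcal U)$ for each $v$. Along a subsequence of $k$, this convergence holds almost everywhere for all the values $v$ of $\tilde\mu$. So there is an $f_0\in E$ for which all values of $f_{\tilde\mu}$ lie in $E$ for infinitely many $k$. This contradicts \eqref{eq:localbound}.
\end{proof}

\subsection{Uniqueness}

\begin{proof}[Proof of Thm.~\ref{thm:unique}]
Write $q=q^k$, and let $q^*$ be the predictor constructed for Thm.~\ref{thm:upper}(a). For $\tau>0$, let $E_t$ be the event that their predictions at time $t$ satisfy $\|q-q^*\|_1>\tau k^{-1/2}$. We show that $E_t$ has vanishing probability, and then that $q^*$ satisfies \eqref{eq:expansion}.

\paragraph{Agreement on the hard sequence} Let $\beta_t=-\log\sum_y\sqrt{q(y)q^*(y)}$, computed from the predictions at time $t$. By the Cauchy--Schwarz inequality, $\beta_t\ge\|q-q^*\|_1^2/8$. The distribution $e^{\beta_t}\sqrt{qq^*}$ defines a span-$k$ predictor. Its loss is the average of the losses of $q$ and $q^*$, minus $\beta_t$.

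Fix $r$ and $f_0\in\mathcal U$, and apply Lem.~\ref{lem:adversary} to this predictor. Under $\Pi$, both $q$ and $q^*$ have expected regret at most $(\pi^2d/8+o(1))/k$ per token against $f_{\tilde\mu}$. Since $\Pi$ is invariant under shifts by $b$, we obtain $\frac kb\sum_{t\in\text{block }r}\E_\Pi\beta_t\le\varepsilon_r+o(1)$. By Markov's inequality,
\begin{equation}\label{eq:agree}
\frac1b\sum_{t\in\text{block }r}\Pi(E_t)\le\frac{8\varepsilon_r}{\tau^2}+o(1).
\end{equation}

\paragraph{Transfer to random data} For $t$ in block $r$, the event $E_t$ is determined by $Y=(U_{-1},X_0,\ldots,X_r)$. Let $\Pi_0=\E P_{f_{\tilde\mu}}$, which is a mixture of stationary Markov sources. We compare the laws of $Y$ through their densities with respect to $P_{f_0}$.

By \eqref{eq:cond}, the density under $\Pi$ is $(1+o(1))\tilde F(Z_0^r)$. By (L1), the density under $\Pi_0$ is $\tilde F_0(Z_0^r)+o_P(1)$. By (L2) and the Markov property, $Z_0^r$ converges in law to $\gamma^{\otimes(r+1)}$ under $P_{f_0}$. For $\theta>1$, the function $\min(\tilde F_0,\theta\tilde F)$ is bounded and almost everywhere continuous. Hence, uniformly over events $E$ determined by $Y$,
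\begin{align*}
\Pi_0(E)-\theta\,\Pi(E)&\le1-\int\min(\tilde F_0,\theta\tilde F)\,d\gamma^{\otimes(r+1)}+o(1)\\
&\le\int_{\{F_0>\theta F\}}F_0\,d\gamma^{\otimes(r+1)}+\frac{2\theta}{r}+o(1),
\end{align*}
where the second step uses \eqref{eq:quant}. Under the density $F_0$, the variable $\log(F_0/F)$ has mean at most $3d/2$ by Lem.~\ref{lem:gauss}(ii), and its negative part has mean at most one. So the last integral is at most $(3d/2+1)/\log\theta$. This bound does not depend on $r$.

By stationarity, $\Pi_0(E_t)$ does not depend on $t$. With \eqref{eq:agree}, we get
\[
\limsup_{k\to\infty}\Pi_0(E_t)\le\theta\Big(\frac{8\varepsilon_r}{\tau^2}+\frac2r\Big)+\frac{3d/2+1}{\log\theta}.
\]
Average over $f_0\in\mathcal U$. By the reverse Fatou lemma and (L3), the same bound holds for the average of $P_f(E_t)$ over $f\in\mathcal U$. Let $r\to\infty$, and then $\theta\to\infty$. This shows that $q-q^*=o_P(k^{-1/2})$.

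\paragraph{The predictor $q^*$ on random data} Fix $f$ and draw $x$ from $P_f$. Each $\xi(u,y)$ is a martingale difference sequence bounded by one. By Azuma's inequality and a union bound, $[t-2k,t]$ is $\lambda^{3/2}$-regular with probability tending to one.

For each of the $B$ block grids, consider the part of the current block before time $t$. By Lem.~\ref{lem:regular}, the likelihood ratio of $f$ to the estimator \eqref{eq:estimator} on this part is at most $\exp(C\lambda^{3/2})$. The likelihood ratio of the uniform mixture of experts to $f$ has mean one. So, with probability at least $1-1/k$, it is at most $k^2$ for all the grids. On these events the experts have posterior weight at most $2\eta k^2\exp(C\lambda^{3/2})=o(k^{-1/2})$. Hence, by \eqref{eq:ratio},
\[
q^*(y|x_{t-k}^{t-1})=f(y|s_t)+\frac{\bar\xi_t(s_t,y)}{\nu_f(s_t)+\bar\zeta_t(s_t)}+o_P(k^{-1/2}).
\]
For each $(s,y)$, we have $\bar\zeta_t=o_P(1)$ by \eqref{eq:slow}, and $\E\bar\xi_t^{\,2}\le\sum_ja_j^2=O(1/k)$. Put
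\[
W(s,y)=k^{-1/2}\sum_{j=1}^kw(j/k)\,\xi_{t-j}(s,y).
\]
By Lem.~\ref{lem:profile}(iii) and $h/k\to1$,
\[
\E\big(\bar\xi_t-k^{-1/2}W\big)^2\le\sum_{j=1}^k\big(a_j-w(j/k)/k\big)^2=o(1/k).
\]
So $q^*$ satisfies \eqref{eq:expansion} for each $f$, and hence also for random $f\in\mathcal U$. Therefore $q$ satisfies it too.

Finally, for each $f$, the martingale central limit theorem shows that the $W(s,y)$ are asymptotically centered Gaussian, with variances $\nu_f(s)f(y|s)(1-f(y|s))\int w^2$. As in (L2), they are asymptotically independent of $s_t$. By \eqref{eq:expansion},
\[
k\,D\big(f(\cdot|s_t)\|q\big)=\sum_y\frac{W(s_t,y)^2}{2\,\nu_f(s_t)^2f(y|s_t)}+o_P(1).
\]
The limit law of the right side has mean $\frac d2\int w^2$, so Fatou's lemma gives the first inequality in \eqref{eq:price}. The second holds because $\int w=1$ and $w$ is not constant.
\end{proof}

\end{document}
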